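\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Q-learning with AMSGrad Updates\\ and Momentum Restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weng, Xiong, Liang and Zhang bounded the mean squared error of Q-AMSGrad, a form of linear Q-learning driven by AMSGrad updates. Their proof imports an estimate of Reddi, Kale and Kumar on the accumulated size of the preconditioned momentum. We give a self-contained proof, under a page long, in which that quantity never arises. It consists of summing one inequality, obtained by testing the momentum against the error after the update. The resulting bound has the same form, with every constant equal or smaller, and the hypothesis $\beta_1<\beta_2$ is dropped. A few more lines give the bound for the restarted algorithm Q-AMSGradR.
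\end{abstract}

\section{Introduction}\label{sec:intro}

Q-learning~\cite{watkins} is often implemented with Adam~\cite{adam}, which averages past gradients and rescales each coordinate by an estimate of its second moment. Weng et al.~\cite{weng} analyzed this combination for the AMSGrad variant~\cite{reddi} under linear function approximation. Their main theorem bounds the error of the averaged iterate in terms of the observed gradients, and it needs no lower bound on the second-moment estimate.

Their proof follows the usual route for AMSGrad. One discards the projection by nonexpansiveness and expands a square, which leaves the sum
\begin{equation}\label{eq:energy}
  \sum_{t=1}^T \alpha_t\norm{\hat V_t^{-1/4}m_t}^2 .
\end{equation}
Here $\alpha_t$ is the step size, $m_t$ the momentum and $\hat V_t$ the second-moment matrix. Bounding \eqref{eq:energy} is the technical core, and \cite{weng} quotes the bound from \cite[Lemma~2]{reddi}. The proof of that lemma unrolls both moving averages, compares their weights term by term, and exchanges the order of a double sum. The comparison also ties the averaging parameters $\beta_1$ and $\beta_2$ together. We therefore ask:
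\begin{itemize}
\item \emph{Q1: Can the full bound for Q-AMSGrad be proved without estimating \eqref{eq:energy} at all?}
\end{itemize}

Weng et al.\ also treat a version that clears both moments periodically. They apply their argument to each period and then merge the gradient norms of the different periods. This raises a second question.
\begin{itemize}
\item \emph{Q2: Can restarts be handled within the same summation?}
\end{itemize}

The answer to both is yes.

\subsection{Main Contributions}

\textbf{For Q-AMSGrad,} we prove the main theorem of \cite{weng} directly from the update rule. The optimality condition of the projection controls the inner product of $m_t$ with the \emph{new} error $\theta_{t+1}-\theta^\star$. We split $m_t$ into the fresh gradient and the old momentum, and move only the gradient back to time $t$. The preconditioner then meets only the current gradient, which it dominates by definition. The old momentum contributes a geometric series. Neither moving average has to be unrolled, and no relation between $\beta_1$ and $\beta_2$ is used.

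\textbf{For Q-AMSGradR,} the same inequality holds at every step other than a restart, and its potential vanishes at restarts. This gives the second theorem of \cite{weng}, again with a smaller bound.

The printed statements in \cite{weng} differ from what is argued there: a square is missing on the error, and the averaging weights are interchanged in the pseudocode. Read literally, the main theorem is false. We prove the version that the proof in \cite{weng} addresses. Remark~\ref{rk:misprints} gives the details.

\subsection{Related Work}

\paragraph{Adam-type reinforcement learning.}
The algorithms, assumptions and target bounds are those of \cite{weng}. So is the step that turns a bound on inner products into a bound on the mean squared error. Xiong et al.~\cite{xiong} study AMSGrad versions of policy gradient and temporal difference learning under Markovian sampling, which we do not consider.

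\paragraph{Analyses of projected AMSGrad.}
The regret proofs in \cite{reddi,tran} pass through \eqref{eq:energy}. The simplest earlier proof we know of a bound with this dependence on the gradients is due to Alacaoglu et al.~\cite{alacaoglu}. They split the regret into three parts, reduce each to \eqref{eq:energy} and diameter terms, and bound \eqref{eq:energy} by a generalized H\"older inequality when $\beta_1^2<\beta_2$. Their result allows a constant momentum weight, whereas we use the decay assumed in \cite{weng}. Iiduka~\cite{iiduka} charges the old momentum its size times the diameter of the domain, as we do. His bounds involve the largest entry of the inverse preconditioner, so they do not give the theorem of \cite{weng}. The simple proof of D\'efossez et al.~\cite{defossez} concerns a different problem, namely stationarity for smooth unconstrained objectives.

\paragraph{Origin of the tools.}
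We use the three-point inequality of proximal methods~\cite{chen} and the telescoping of growing diagonal metrics from AdaGrad~\cite{adagrad,mcmahan}. Evaluating one part of an update at the next iterate is how composite mirror descent treats a regularizer~\cite{comid}; here the old momentum plays that role. Wang et al.~\cite{wang} use a related splitting for an optimistic variant of AMSGrad. Their general bound retains preconditioned momentum terms, and their explicit corollary takes $\beta_1=0$. What we add is the observation that these tools remove \eqref{eq:energy} altogether, at no cost in the constants of \cite{weng}.

\medskip
\noindent\textbf{Notations.}
The Euclidean and $\ell_1$ norms are $\norm{\cdot}$ and $\norm{\cdot}_1$. Squares, roots, maxima and inequalities of vectors are coordinatewise. The $i$th coordinate of $g_t$ is $g_{t,i}$, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

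\section{Preliminaries}\label{sec:prelim}

Fix a Markov decision process with transition kernel $P$, rewards $R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. Its optimal Q-function satisfies
\[
  Q^\star(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\max_{a'}Q^\star(s',a'),
\]
where $a'$ ranges over the actions admissible at $s'$. Linear Q-learning approximates $Q^\star(s,a)$ by $\phi(s,a)^\top\theta$, for a given feature map $\phi$ with values in $\mathbb R^d$. From a sampled transition $(s_t,a_t,s_t')$ it forms the direction
\begin{equation}\label{eq:g}
  g_t=\Big(\phi(s_t,a_t)^\top\theta_t-R(s_t,a_t)-\gamma\max_{a'}\phi(s_t',a')^\top\theta_t\Big)\phi(s_t,a_t).
\end{equation}
We call $g_t$ a gradient, although no objective function is involved. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ samples.

\section{Convergence Analysis of Q-AMSGrad}\label{sec:main}

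This section states the algorithm and its guarantee. The proofs are in Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{Q-AMSGrad Algorithm}

Algorithm~\ref{alg:main} feeds \eqref{eq:g} to AMSGrad and projects onto a parameter domain $\mathcal D$.

\begin{algorithm}[H]
\caption{Q-AMSGrad}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\lambda,\beta_1,\beta_2$, a point $\theta_1\in\mathcal D$, and $m_0=\hat v_0=0$.
\FOR{$t=1,\dots,T$}
\STATE $\alpha_t=\alpha/\sqrt t$, \ $\beta_{1t}=\beta_1\lambda^t$
\STATE Draw a transition and compute $g_t$ by \eqref{eq:g}
\STATE $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\STATE $v_t=\beta_2\hat v_{t-1}+(1-\beta_2)g_t^2$
\STATE $\hat v_t=\max(\hat v_{t-1},v_t)$, \ $\hat V_t=\operatorname{diag}(\hat v_t)$
\STATE $\theta_{t+1}\in\arg\min_{\theta\in\mathcal D}\norm{\hat V_t^{1/4}(\theta-\theta_t+\alpha_t\hat V_t^{-1/2}m_t)}$
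\ENDFOR
\STATE \textbf{Output:} $\theta_{out}=\frac1T\sum_{t=1}^T\theta_t$
\end{algorithmic}
\end{algorithm}

If $\hat v_{t,i}=0$, then every gradient so far vanishes in coordinate $i$, and hence $m_{t,i}=0$. In that case we read $0/0$ as $0$ in line~8 and allow any measurable choice of minimizer.

\subsection{Convergence Result}

We work under the three assumptions of \cite{weng}.

\begin{assumption}\label{as:phi}
The features satisfy $\norm{\phi(s,a)}\le1$ for all $(s,a)$.
\end{assumption}

\begin{assumption}\label{as:drift}
There are a map $\bar g$, a zero $\theta^\star$ of $\bar g$ and a constant $c>0$ such that $\E[g_t\mid\mathcal F_{t-1}]=\bar g(\theta_t)$ for all $t$, and
\[
  (\theta-\theta^\star)^\top\bar g(\theta)\ge c\norm{\theta-\theta^\star}^2\qquad\text{for all }\theta .
\]
\end{assumption}

The conditional form of unbiasedness is the one used in \cite{weng}, where the samples are i.i.d.

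\begin{assumption}\label{as:domain}
The set $\mathcal D$ is a closed ball centered at $0$. It contains $\theta^\star$ and has diameter at most $D_\infty$.
\end{assumption}

Put
\[
  G_\infty=R_{\max}+(1+\gamma)D_\infty,\qquad \kappa=\sqrt{1-\beta_2},\qquad M=\max_{t\le T}\norm{g_t}.
\]
The following immediate bounds are the only estimates of the two moments that we need.

\begin{lemma}\label{lem:bounds}
Under Assumptions~\ref{as:phi} and~\ref{as:domain}, for all $t\le T$ and $i\le d$,
\[
  \norm{m_t}\le M\le G_\infty
  \qquad\text{and}\qquad
  \kappa|g_{t,i}|\le\sqrt{\hat v_{t,i}}\le G_\infty .
\]
\end{lemma}

\begin{theorem}[Convergence of Q-AMSGrad]\label{thm:main}
Let $\alpha>0$, $\lambda\in(0,1)$ and $\beta_1,\beta_2\in[0,1)$. Under Assumptions~\ref{as:phi}--\ref{as:domain}, for every $T\ge1$,
\begin{equation}\label{eq:main}
  \E\norm{\theta_{out}-\theta^\star}^2\le
  \frac{B_1}{T}+\frac{B_2}{\sqrt T}+\frac{B_3\sqrt{1+\log T}}{T}\sum_{i=1}^d\E\norm{g_{1:T,i}},
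\end{equation}
where
\[
  B_1=\frac{\beta_1G_\infty D_\infty^2}{2\alpha c(1-\beta_1)(1-\lambda)^2},\qquad
  B_2=\frac{dG_\infty D_\infty^2}{2\alpha c(1-\beta_1)},\qquad
  B_3=\frac{\alpha(1+\beta_1)}{2c(1-\beta_1)\kappa}.
\]
\end{theorem}

Theorem~1 of \cite{weng} assumes in addition that $\delta=\beta_1/\beta_2\in(0,1)$. In our notation its three constants are
\[
  B_1+\frac{G_\infty D_\infty^2}{2\alpha_2c(1-\beta_1)}+\norm{\theta_1-\theta^\star}^2,
  \qquad B_2,\qquad \frac{B_3}{(1-\beta_1)(1-\delta)} .
\]
It therefore follows from \eqref{eq:main} term by term. For $\beta_1=0.9$ and $\beta_2=0.999$, our third constant is about $100$ times smaller.

\begin{remark}\label{rk:misprints}
Our formulation departs from the printed one in \cite{weng} in three places. Appendix~\ref{app:examples} shows that none of the three changes can be omitted.
\begin{itemize}
\item[(a)] The theorems there display $\E\norm{\theta_{out}-\theta^\star}$, but their proofs end with $\E\norm{\theta_{out}-\theta^\star}^2$.
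\item[(b)] The pseudocode there interchanges $\beta_{1t}$ and $1-\beta_{1t}$, but the proof of the main theorem uses our line~5.
\item[(c)] The pseudocode also interchanges $\beta_2$ and $1-\beta_2$, but the lemma quoted from \cite{reddi} and the stated constant correspond to the weights in our line~6.
\end{itemize}
Our proof covers the printed weights in (c) as well, with $\kappa=\sqrt{\beta_2}>0$. For $\beta_2\ge1/2$ this can only lower $B_3$. The proof is also unchanged if line~6 uses $v_{t-1}$ in place of $\hat v_{t-1}$, with $v_0=0$, as in \cite{reddi}.
\end{remark}

\section{Convergence Analysis of Q-AMSGradR}\label{sec:restart}

\subsection{Q-AMSGrad Algorithm with Momentum Restart}

Fix an integer period $r\ge1$. Q-AMSGradR runs Algorithm~\ref{alg:main}, except that whenever $r$ divides $t$, lines~5--8 are replaced by
\[
  m_t=0,\qquad \hat v_t=0,\qquad \theta_{t+1}=\theta_t .
\]
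This is the restart rule described in the text of \cite{weng} and used in its proof.

\subsection{Convergence Result}

\begin{theorem}[Convergence of Q-AMSGradR]\label{thm:restart}
Let $K=\lfloor T/r\rfloor$. With the hypotheses and constants of Theorem~\ref{thm:main}, Q-AMSGradR satisfies
\begin{align*}
  \E\norm{\theta_{out}-\theta^\star}^2\le{}&
  \frac{B_1}{T}+\frac{B_2}{T}\Big(\sqrt T+\sum_{k=1}^K\sqrt{kr-1}\Big)\\
  &+\frac{B_3\sqrt{1+\log T}}{T}\sum_{i=1}^d\E\norm{g_{1:T,i}}
  +\frac{D_\infty^3}{2\alpha T}\sum_{k=1}^K\sqrt{kr}.
\end{align*}
\end{theorem}

Theorem~2 of \cite{weng} has the same first two terms, and its third is larger by the factor $1/((1-\beta_1)(1-\delta))$. Its last term is
\[
  \frac1T\sum_{k=0}^K\Big(\frac{G_\infty D_\infty^2}{\alpha}\sqrt{kr+2}+4c(1-\beta_1)\E\norm{\theta_{kr}-\theta^\star}^2\Big),
  \qquad \theta_0:=\theta_1,
\]
which is at least ours because $G_\infty\ge D_\infty$. As in \cite{weng}, the bound is informative only when $r$ is large compared with $\sqrt T$.

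\section{Conclusion}

Both convergence theorems of \cite{weng} follow from a one-step inequality in which the old momentum is never divided by the preconditioner. This removes the lemma that carried the earlier proof, together with its condition on $\beta_1$ and $\beta_2$. The argument relies on the decay of $\beta_{1t}$. For a constant momentum weight it leaves an error that does not vanish, and the method of \cite{alacaoglu} is the appropriate one.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Material}}

\medskip
\noindent Throughout, $D=D_\infty$, $G=G_\infty$ and $e_t=\theta_t-\theta^\star$, so that $\norm{e_t}\le D$.

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:lemma}

Since $\norm{\phi}\le1$ and $\norm{\theta_t}\le D$, formula \eqref{eq:g} gives $\norm{g_t}\le G$. Lines~5--7 only take convex combinations and maxima, so $\norm{m_t}\le M$ and $\hat v_{t,i}\le G^2$ by induction. Finally, $\hat v_t\ge v_t\ge\kappa^2g_t^2$. \qed

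\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $h_0=0$ and $h_t=\sqrt{\hat v_t}/\alpha_t$, a nondecreasing sequence of vectors. Define
\[
  u_t=e_t-e_{t+1},\qquad
  \norm{x}_{h_t}^2=\sum_i h_{t,i}x_i^2,\qquad
  \Phi_t=\sum_i h_{t,i}\big(D^2-e_{t+1,i}^2\big).
\]
Then $\Phi_0=0$, and $\Phi_t\le dGD^2\sqrt t/\alpha$ by Lemma~\ref{lem:bounds}.

\paragraph{One step.}
Expanding the square in line~8 shows that $\theta_{t+1}$ minimizes $2m_t^\top\theta+\norm{\theta-\theta_t}_{h_t}^2$ over the convex set $\mathcal D$. The derivative at $\theta_{t+1}$ in the direction $\theta^\star-\theta_{t+1}$ is therefore nonnegative, which gives
\begin{equation}\label{eq:opt}
\begin{aligned}
  2m_t^\top e_{t+1}\le 2\sum_i h_{t,i}u_{t,i}e_{t+1,i}
  &=\norm{e_t}_{h_t}^2-\norm{e_{t+1}}_{h_t}^2-\norm{u_t}_{h_t}^2\\
  &\le\Phi_t-\Phi_{t-1}-\norm{u_t}_{h_t}^2 .
\end{aligned}
\end{equation}
The last step adds $\sum_i(h_{t,i}-h_{t-1,i})(D^2-e_{t,i}^2)\ge0$. Next, by line~5,
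\[
  2(1-\beta_{1t})g_t^\top e_t=2m_t^\top e_{t+1}+2(1-\beta_{1t})g_t^\top u_t-2\beta_{1t}m_{t-1}^\top e_{t+1}.
\]
The first term on the right is bounded by \eqref{eq:opt}, and the third by $2\beta_{1t}MD$. The second is at most $\norm{u_t}_{h_t}^2+\alpha_t\norm{g_t}_1/\kappa$, because the AM--GM inequality and Lemma~\ref{lem:bounds} give
\[
  2|g_{t,i}u_{t,i}|\le|g_{t,i}|\Big(\frac{\kappa}{\alpha_t}u_{t,i}^2+\frac{\alpha_t}{\kappa}\Big)
  \le h_{t,i}u_{t,i}^2+\frac{\alpha_t}{\kappa}|g_{t,i}| .
\]
The terms $\norm{u_t}_{h_t}^2$ cancel. Thus, on every sample path,
\begin{equation}\label{eq:step}
  2(1-\beta_{1t})g_t^\top e_t\le\Phi_t-\Phi_{t-1}+\rho_t,
  \qquad \rho_t:=\frac{\alpha_t}{\kappa}\norm{g_t}_1+2\beta_{1t}MD .
\end{equation}

\paragraph{Summation.}
Since $e_t$ is $\mathcal F_{t-1}$-measurable, Assumption~\ref{as:drift} shows that the left side of \eqref{eq:step} has mean at least $2c(1-\beta_1)\E\norm{e_t}^2$. By convexity, $T\norm{\theta_{out}-\theta^\star}^2\le\sum_{t=1}^T\norm{e_t}^2$. Summing \eqref{eq:step} therefore yields
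\begin{equation}\label{eq:sum}
  2c(1-\beta_1)\,T\,\E\norm{\theta_{out}-\theta^\star}^2\le\frac{dGD^2\sqrt T}{\alpha}+\E\sum_{t=1}^T\rho_t .
\end{equation}
Write $S=\sum_i\norm{g_{1:T,i}}$. Then
\begin{equation}\label{eq:rho}
\begin{aligned}
  \sum_{t=1}^T\rho_t
  &\overset{\text{(i)}}{\le}\frac{\alpha\sqrt{1+\log T}}{\kappa}\,S+\beta_1M\,\frac{2D}{1-\lambda}\\
  &\overset{\text{(ii)}}{\le}\frac{\alpha\sqrt{1+\log T}}{\kappa}\,S+\beta_1M\Big(\alpha+\frac{D^2}{\alpha(1-\lambda)^2}\Big)\\
  &\overset{\text{(iii)}}{\le}\frac{\alpha(1+\beta_1)\sqrt{1+\log T}}{\kappa}\,S+\frac{\beta_1GD^2}{\alpha(1-\lambda)^2}.
\end{aligned}
\end{equation}
Step (i) sums the geometric series and applies Cauchy--Schwarz in each coordinate, with $\sum_{t\le T}1/t\le1+\log T$. Step (ii) is AM--GM. Step (iii) uses $M\le S$, $M\le G$ and $\kappa\le1$. Insert \eqref{eq:rho} into \eqref{eq:sum} and divide by $2c(1-\beta_1)T$ to obtain \eqref{eq:main}. \qed

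\begin{remark}
Since $\norm{g_t}_1\le\sqrt d\,G$, we also have $\sum_{t\le T}\rho_t\le2\alpha G\sqrt{dT}/\kappa+2\beta_1GD/(1-\lambda)$. Hence \eqref{eq:sum} gives a mean squared error of $O(1/\sqrt T)$ with no condition on the growth of $S$. The corresponding removal of the logarithm for regret is noted in \cite{alacaoglu}.
\end{remark}

\section{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

Keep the notation of Appendix~\ref{app:main}. Resetting the moments to zero preserves the bounds $\norm{m_t}\le M\le G$ and $\hat v_{t,i}\le G^2$. If $r\nmid t$, we still have $h_t\ge h_{t-1}$ and $\hat v_t\ge\kappa^2g_t^2$. So \eqref{eq:step} holds at these times, and
\[
  \E\norm{e_t}^2\le\frac{\E[\Phi_t-\Phi_{t-1}+\rho_t]}{2c(1-\beta_1)} .
\]
If $r\mid t$, we use $c\norm{e_t}\le\norm{\bar g(\theta_t)}\le\E[\norm{g_t}_1\mid\mathcal F_{t-1}]$, which follows from Assumption~\ref{as:drift}. Together with AM--GM, it gives
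\[
  \E\norm{e_t}^2\le\E\Big[\frac{\alpha_t}{2}\norm{e_t}+\frac{\norm{e_t}^3}{2\alpha_t}\Big]
  \le\frac{\E\rho_t}{2c(1-\beta_1)}+\frac{D^3\sqrt t}{2\alpha}.
\]
Add these bounds over $t\le T$. Since $\Phi_{kr}=0$ for every $k\ge0$, the increments of $\Phi$ over the times $r\nmid t$ sum to
\[
  \Phi_T+\sum_{k=1}^K\Phi_{kr-1}\le\frac{dGD^2}{\alpha}\Big(\sqrt T+\sum_{k=1}^K\sqrt{kr-1}\Big).
\]
The sum of the $\rho_t$ is bounded by \eqref{eq:rho}. The theorem now follows from $T\norm{\theta_{out}-\theta^\star}^2\le\sum_{t=1}^T\norm{e_t}^2$. \qed

\section{Further Details on Remark~\ref{rk:misprints}}\label{app:examples}

This appendix is not used in the proofs. It shows that Theorem~1 of \cite{weng}, with its own constants, fails if any one of the three misprints is kept.

Take one state and one action, with $\phi=1$, $\gamma=1/2$ and $R=R_{\max}=1/4$. Let $\mathcal D=[-1,1]$, $D=3$ and $\theta_1=\alpha=1$. Then $g_t=\theta_t/2-1/4$, and the assumptions hold with $\theta^\star=c=1/2$. For either order of the weights, $g_t$ and $m_t$ lie in $[-3/4,1/4]$ and $0<\hat v_t\le1$. The claimed bound tends to $0$ as $T\to\infty$.

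\paragraph{(a) The square.}
Let $T=1$, and multiply $R$, $R_{\max}$, $\mathcal D$, $D$, $\theta_1$ and $\alpha$ by $\varepsilon>0$. Then $\theta^\star$, $g_1$ and $G$ are multiplied by $\varepsilon$, while $c$ is unchanged. The claimed bound is multiplied by $\varepsilon^2$, but the unsquared error is $\varepsilon/2$. The unsquared inequality thus fails for small $\varepsilon$, whichever weights are used.

\paragraph{(b) The first-moment weights.}
Suppose that $m_t=(1-\beta_{1t})m_{t-1}+\beta_{1t}g_t$, with $\lambda=1/9$ and $0<\beta_1<\beta_2<1$. Then $m_1=\beta_1/36$ and $|m_t-m_{t-1}|\le\beta_1 9^{-t}$, so $m_t\ge\beta_1/72$ for all $t\ge1$. Before projection, step $t$ moves left by at least $\beta_1/(72\sqrt t)$. Hence $\theta_t=-1$ for all large $t$, and $\theta_{out}\to-1\ne\theta^\star$.

\paragraph{(c) The second-moment weights.}
Keep line~5, but suppose that $v_t=(1-\beta_2)\hat v_{t-1}+\beta_2g_t^2$. Let $\lambda=1/2$ and $\beta_1=\beta_2/2$. The claimed bound tends to $0$ uniformly in $\beta_2\in(0,1/4]$, so we can fix an even $T$ for which it is below $1/4$ throughout this range. Now take $\beta_2=(16T)^{-2}$. We have $|m_t-g_t|\le1/8$ and $\hat v_t\le\beta_2T$ for $t\le T$. At either endpoint of $\mathcal D$, the step therefore points toward the other endpoint and has length at least $1/(8T\sqrt{\beta_2})=2$. The iterates alternate between $1$ and $-1$, so $\theta_{out}=0$ and the squared error equals $1/4$.

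\end{document}
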